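# Why Do Stable Sparse Networks Generalize? A Short Proof by Reweighting the Samples

Claude

*Autonomous unpublished manuscript*

## Abstract

Liang, Singh, Parhi, Cloninger and Wang proved that sparsely connected two-layer ReLU networks generalize on spherical data whenever they lie below the edge of stability. Their argument uses the metric entropy of variation spaces, chaining, and VC theory. This paper gives a short proof that needs none of these tools. The usual analysis tests the curvature of the loss with equal weights on all training samples. We instead emphasize the samples that can activate rarely used filters. The resulting path norm bound is strong enough for the elementary Rademacher estimate to finish the proof. For patch size $m$ and ambient dimension $d$, we obtain the rate $n^{-(d-m)/(4d)}$ for every $m<d$, with explicit constants and no logarithm in $n$. This is strictly faster than the original rate throughout its range. For fixed $m$ and large $d$, the exponent improves from $1/6$ to $1/4$.

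## 1. Introduction

Liang et al. (2026a) recently showed that connectivity can decide whether stable training generalizes. On the sphere $\mathbb S^{d-1}$, a fully connected network can fit arbitrary labels while its loss stays flat. Suppose instead that each filter reads only $m$ coordinates at a time, at $J$ locations. Their main generalization theorem (Theorem 5.4 there) states that, for $d>3$ and $1\le m<d(d-3)/(d+3)$, every network that is bounded by $M$ and stable at step size $\eta$ satisfies, with high probability,

$$
\mathrm{GenGap}(f_\theta,\mathcal D)\ \lessapprox_d\ \mathrm{poly}\big(\tfrac1\eta,J,M\big)\; n^{-\frac{(d-m)(d+3)}{6d^2-2md+6d-6m}}. \tag{1}
$$

Here $\lessapprox_d$ hides constants depending on $d$, and logarithms of $n$, $J$ and the failure probability.

Their proof first discards the inputs that have a patch of norm close to one. Stability bounds the path norm on the remaining inputs. This bound is too large for the elementary Rademacher estimate to give (1), and the missing power of $n$ is recovered by chaining with a sharp entropy theorem. Does the result need that theorem, or does stability contain more information than has been used?

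This paper shows that stability contains enough. Let $T$ be the Gauss–Newton matrix of the loss. For any sample weights $\xi_1,\dots,\xi_n$,

$$
\Big\|\frac1n\sum_{i=1}^n\xi_i\,\nabla_\theta f_\theta(x_i)\Big\|^2\ \le\ \lambda_{\max}(T)\cdot\frac1n\sum_{i=1}^n\xi_i^2 . \tag{2}
$$

The earlier proof takes $\xi_i=1$, so a filter that seldom fires contributes little to the left side. On the sphere, however, all filters with high thresholds fire inside the same small set, namely the inputs that have a long patch. Giving those inputs more weight amplifies all such filters together, at little cost on the right side.

Section 3 turns (2) into a capacity bound (Theorem 3.2). Section 4 chooses weights that cancel the dependence on the threshold and obtains a stronger form of (1) (Theorem 4.1). The complete proof is in Appendices A and B. Its only imported results are the textbook Rademacher deviation bound and the contraction lemma.

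## 2. Related Work

**Stability and weighted path norms.** Cohen et al. (2021) observed that gradient descent typically operates with sharpness near $2/\eta$. Mulayoff et al. (2021) and Nacson et al. (2023) converted a sharpness bound into a weighted norm bound, using the all-ones test vector and the AM–GM inequality. Qiao et al. (2024) handled the residual term that appears without interpolation. Theorem 3.2 is their calculation with a general test vector. Our contribution is the choice of that vector and the shorter proof it permits.

**Generalization below the edge of stability.** The closest work is Liang et al. (2026a). Its bound (1) also appears in the companion paper Liang et al. (2026b), and we know of no earlier proof by another route. We keep their division of the inputs into an interior and an exterior, which comes from the fully connected analyses of Liang et al. (2025; 2026c). The last of these papers points out that using a single level of data depth discards information. Our weights use a continuum of levels.

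**Complexity of shallow networks.** The Rademacher estimate for path norm balls is standard (Bartlett & Mendelson, 2002; Neyshabur et al., 2015; Bach, 2017). Wu & Su (2023) combined path norm bounds with stability for networks without hidden biases. Clipping thresholds at the cost of an additive constant is also a known device; see, for example, Li et al. (2026). The entropy estimates that we avoid are those of Parhi & Nowak (2023) and Siegel & Xu (2024).

## 3. Reweighting the Samples Strengthens the Stability Constraint

### 3.1. Setup

**Networks.** Let $\pi_1,\dots,\pi_J:\mathbb R^d\to\mathbb R^m$ be coordinate projections, possibly overlapping, and let $\phi(z)=\max\{z,0\}$. The response and the activation rate of a filter $(w,b)$ are

$$
h_{w,b}(x)=\frac1J\sum_{j=1}^J\phi(w^\top\pi_jx-b),\qquad s_{w,b}(x)=\frac1J\sum_{j=1}^J\mathbb 1\{w^\top\pi_jx>b\}.
$$

A sparsely connected network, of any finite width $K$, is

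$$
f_\theta=\beta+\sum_{k=1}^K v_k\,h_{w_k,b_k}.
$$

For $w_k\ne0$, put $u_k=w_k/\|w_k\|$, $t_k=b_k/\|w_k\|$ and $a_k=v_k\|w_k\|$. Abbreviate $h_k=h_{u_k,t_k}$ and $s_k=s_{u_k,t_k}$, so that filter $k$ contributes $a_kh_k$. Filters with $w_k=0$ are constant and are omitted from sums involving $a_k$.

**Data and loss.** The sample $\mathcal D=\{(x_i,y_i)\}_{i=1}^n$ is drawn i.i.d. from a law $P$. We write $P\psi$ and $P_n\psi$ for the population and sample means of a function $\psi$. Then

$$
\mathcal L(\theta)=\tfrac12P_n(f_\theta-y)^2,\qquad \mathrm{GenGap}(f_\theta,\mathcal D)=\big|(P-P_n)(f_\theta-y)^2\big|.
$$

As in Liang et al. (2026a), the Hessian is taken at parameters for which no training patch lies on an activation boundary.

**Definition 3.1** (Qiao et al., 2024)**.** We call $\theta$ *below the edge of stability* (BEoS) at step size $\eta$ when $\lambda_{\max}(\nabla^2\mathcal L(\theta))\le2/\eta$.

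### 3.2. Every Choice of Weights Gives a Capacity Bound

The gradient of a response with respect to its filter is

$$
\nabla h_{w,b}(x)=\frac1J\sum_{j=1}^J\mathbb 1\{w^\top\pi_jx>b\}\,(\pi_jx,\,-1).
$$

For a function $\xi\ge0$ on the inputs, define

$$
g^\xi(u,t)=P_n[\xi h_{u,t}]\;\big\|P_n[\xi\nabla h_{u,t}]\big\|\ \ge\ P_n[\xi h_{u,t}]\;P_n[\xi s_{u,t}]. \tag{3}
$$

The inequality keeps only the last coordinate of the gradient.

**Theorem 3.2** (Reweighted capacity bound)**.** *Suppose $\|x_i\|\le R$ for all $i$. For every $\theta$ and every $\xi\ge0$,*

$$
2\sum_k|a_k|\,g^\xi(u_k,t_k)\ \le\ \Big(\lambda_{\max}(\nabla^2\mathcal L(\theta))+\sqrt{R^2+1}\sqrt{2\mathcal L(\theta)}\Big)P_n\xi^2-(P_n\xi)^2 .
$$

Appendix A gives the proof. For $\xi\equiv1$, the function $g^\xi$ is the patch weight $g_{\mathcal D,\mathcal S}$ of Liang et al. (2026a). This case recovers their Theorem 5.3, with $\sqrt{R^2+1}$ in place of $2(R+1)$.

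**A toy example.** Suppose a group of filters fires only inside a set $E$ that contains one percent of the samples. Taking $\xi=\mathbb 1_E$ leaves their terms on the left unchanged, while $P_n\xi^2$ drops to $1/100$. The group can therefore use only one percent of the budget in parentheses.

## 4. One Choice of Weights Yields the Generalization Bound

**Theorem 4.1** (Generalization on the sphere)**.** *Let $1\le m<d$ and $\delta\in(0,1)$. Suppose $x\sim\mathrm{Uniform}(\mathbb S^{d-1})$ and $|y|\le M$. Put $A=1/\eta+2M$. With probability at least $1-\delta$, every BEoS network with $|f_\theta|\le M$ on the sphere satisfies*

$$
\mathrm{GenGap}(f_\theta,\mathcal D)\ \le\ 1408\,d^2\Big(\frac{ed}{m}\Big)^{m/2}JM^2\left(\frac{A^2\log(6/\delta)}{M^2\,n}\right)^{\frac{d-m}{4d}}. \tag{4}
$$

Appendix B gives the proof. The bound on the labels is also assumed by Liang et al. (2026a, Theorem E.1).

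**Theorem 4.1 implies (1).** Since $A\ge M$, we have $M^2(A/M)^{(d-m)/(2d)}\le MA$. The dependence on $1/\eta$, $J$ and $M$ is thus at most the polynomial $JM(1/\eta+2M)$. For the exponents,

$$
\frac{d-m}{4d}>\frac{(d-m)(d+3)}{6d^2-2md+6d-6m}\quad\Longleftrightarrow\quad m<\frac{d(d-3)}{d+3},
$$

and the condition on the right is exactly the hypothesis of (1).

**How the weights are chosen.** Let

$$
\Delta(x)=\min_j\sqrt{1-\|\pi_jx\|^2}
$$

be the distance from $x$ to the nearest patch subspace. A filter with threshold $\sqrt{1-\rho^2}$ has patch weight of order $\rho^{2d}$, and it fires only where $\Delta\le\rho$. The function $\xi$ appears twice in (3), so $\xi\propto\Delta^{-d}$ cancels the factor $\rho^{2d}$. We truncate at a level $\varepsilon$ and use

$$
\xi(x)=\Big(\frac{\varepsilon}{\max\{\varepsilon,\Delta(x)\}}\Big)^{d}. \tag{5}
$$

On the interior $\{\Delta>\varepsilon\}$, equal weights give a path norm of order $\varepsilon^{-2d}$. The weights (5) multiply this by $\varepsilon^{d-m}$, the order of the exterior mass. The gap is then of order $\varepsilon^{d-m}(1+\varepsilon^{-2d}n^{-1/2})$, which suggests taking $\varepsilon^{2d}\asymp n^{-1/2}$.

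**Remark 4.2** (Very small step sizes)**.** The appendix of Liang et al. (2026a) also records a trade-off form of (1), their Theorem E.1. It can be better than (4) when $1/(\eta M)$ grows with $n$. Appendix C recovers that form too, again without the entropy theorem or chaining. It is not needed for (1) or (4).

## 5. Discussion

Once the Hessian is tested with the right weights, one Rademacher computation serves two purposes. It shows that the relevant filters are active on the sample, and it bounds the generalization gap on the interior. Table 1 compares the two proofs.

*Table 1. Ingredients of the two proofs.*

| Task | Liang et al. (2026a) | This paper |
|---|---|---|
| Use stability | Equal sample weights | The weights (5) |
| Bound empirical activity from below | Uniform laws for three VC-subgraph classes | Contraction for a single filter |
| Bound the interior gap | Entropy of variation spaces and chaining | The same contraction estimate |
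| Range of $m$ | $m<d(d-3)/(d+3)$ | $m<d$ |
| Exponent for fixed $m$, $d\to\infty$ | $1/6$ | $1/4$ |

We do not claim that the new exponent is optimal. Like the original result, ours concerns two-layer networks and assumes a bound on the predictor. It remains open whether suitable sample weights can control the inner layers of a deep network, where the patches change during training.

## A. Proof of Theorem 3.2

Let $G=P_n[\xi\nabla_\theta f_\theta]$. Its $\beta$-coordinate is $P_n\xi$. For $w_k\neq0$, its $v_k$-coordinate is $\|w_k\|P_n[\xi h_k]$ and its $(w_k,b_k)$-block is $v_kP_n[\xi\nabla h_k]$. By AM–GM,

$$
\|G\|^2\ \ge\ (P_n\xi)^2+2\sum_k|a_k|\,g^\xi(u_k,t_k).
$$

Choose a unit vector $\omega$ with $\omega^\top G=\|G\|$. Let $\dot f$ and $\ddot f$ be the first two derivatives of $f_\theta$ in the direction $\omega$. Two applications of Cauchy–Schwarz give

$$
\|G\|^2=(P_n[\xi\dot f])^2\le P_n\xi^2\cdot P_n\dot f^2,
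$$

$$
P_n\dot f^2=\omega^\top\nabla^2\mathcal L\,\omega-P_n[(f_\theta-y)\ddot f]\ \le\ \lambda_{\max}(\nabla^2\mathcal L)+\sqrt{2\mathcal L}\,\max_i|\ddot f(x_i)|.
$$

Write $\omega_k'$ for the $v_k$-coordinate of $\omega$ and $\omega_k''$ for its $(w_k,b_k)$-block. At a training input, each response is locally linear in its filter, with gradient of norm at most $\sqrt{R^2+1}$. Hence

$$
|\ddot f|=\Big|2\sum_{k=1}^K\omega_k'\,\langle\omega_k'',\nabla h_{w_k,b_k}\rangle\Big|\le\sqrt{R^2+1}\sum_{k=1}^K\big(|\omega_k'|^2+\|\omega_k''\|^2\big)\le\sqrt{R^2+1}.
$$

The four displays together prove the theorem. ∎

## B. Proof of Theorem 4.1

Throughout, put $\Lambda=J(ed/m)^{m/2}\ge1$ and $\zeta=\sqrt{\log(6/\delta)/n}\ge n^{-1/2}$. All functions of $x$ are regarded as functions on the sphere.

### B.1. Two Estimates on the Sphere

Both estimates are classical in form. For the first, compare Dasgupta & Gupta (2003).

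**Lemma B.1.** *For $r>0$, a unit vector $u\in\mathbb R^m$, and $t\in[0,1]$,*

$$
P(\Delta\le r)\le\Lambda r^{d-m},\qquad Ph_{u,t}\ge\frac{(1-t^2)^{(d+1)/2}}{4d^2}.
$$

*Proof.* Write $x=z/\|z\|$ with $z$ uniform in the unit ball. Split the coordinates into patch $j$ and its complement. If $1-\|\pi_jx\|^2\le r^2$, then $z$ lies in the product of balls $\mathbb B^m_1\times\mathbb B^{d-m}_r$. The unit ball contains $\mathbb B^m_{\sqrt{m/d}}\times\mathbb B^{d-m}_{\sqrt{1-m/d}}$. The ratio of the volumes of these two products is

$$
\Big(\frac dm\Big)^{m/2}\Big(1+\frac m{d-m}\Big)^{(d-m)/2}r^{d-m}\le\Big(\frac{ed}m\Big)^{m/2}r^{d-m}.
$$

A union bound over $j$ proves the first claim.

For each $j$, the variable $Z=u^\top\pi_jx$ has density proportional to $(1-z^2)^{(d-3)/2}$ on $(-1,1)$. The integral of this function is at most $\pi$, since $d\ge2$. Inserting a factor $z\le1$ into each integral below gives

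$$
P(Z>t)\ge\frac1\pi\int_t^1z(1-z^2)^{\frac{d-3}2}dz=\frac{(1-t^2)^{\frac{d-1}2}}{\pi(d-1)},
$$

$$
Ph_{u,t}=\int_t^1P(Z>z)\,dz\ \ge\ \int_t^1\frac{z(1-z^2)^{\frac{d-1}2}}{\pi(d-1)}\,dz=\frac{(1-t^2)^{\frac{d+1}2}}{\pi(d^2-1)}.\qquad∎
$$

### B.2. One Rademacher Computation

Let $\mathfrak R(\Psi)=\mathbb E\sup_{\psi\in\Psi}\frac1n\sum_i\sigma_i\psi(x_i,y_i)$, where the $\sigma_i$ are independent uniform signs. We use two textbook facts (Mohri et al., 2018, Theorem 3.3 applied in both directions, and Lemma 5.7).

- **Deviation.** If the functions in $\Psi$ take values in $[0,b]$, then $\sup_\Psi|(P-P_n)\psi|\le2\mathfrak R(\Psi)+b\zeta$ with probability at least $1-\delta/3$.
- **Contraction.** If $U\subset\mathbb R^n$ is bounded and $\Phi_1,\dots,\Phi_n$ are $L$-Lipschitz, then $\mathbb E\sup_{z\in U}\sum_i\sigma_i\Phi_i(z_i)\le L\,\mathbb E\sup_{z\in U}\sum_i\sigma_iz_i$.

Let $\mathcal H=\{h_{u,t}:\|u\|=1,\ |t|\le1\}$. Its members take values in $[0,2]$, and it contains $h_{u,1}=0$. Define

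$$
\mathcal F_B=\Big\{c+\sum_l c_l\psi_l:\ \psi_l\in\mathcal H,\ \sum_l|c_l|\le B,\ |c|\le M+2B\Big\}.
$$

Put $\ell_F(x,y)=(\mathrm{clip}(F(x))-y)^2$, where $\mathrm{clip}$ is the projection onto $[-M,M]$.

**Lemma B.2.** *Fix $B>0$ and a function $\xi$ with values in $[0,1]$. With probability at least $1-\delta$,*

$$
\sup_{h\in\mathcal H}|(P-P_n)h|\le6\zeta,\qquad P_n\xi^2\le P\xi^2+\zeta,\qquad\sup_{F\in\mathcal F_B}|(P-P_n)\ell_F|\le(12M^2+48MB)\zeta. \tag{6}
$$

*Proof.* Contraction, applied one patch at a time, gives

$$
\mathfrak R(\mathcal H)\le\frac1{nJ}\sum_j\Big(\mathbb E\Big\|\sum_i\sigma_i\pi_jx_i\Big\|+\mathbb E\Big|\sum_i\sigma_i\Big|\Big)\le\frac2{\sqrt n}\le2\zeta .
$$

Since $0\in\mathcal H$, we have $\mathfrak R(\mathcal H\cup-\mathcal H)\le2\mathfrak R(\mathcal H)$. Therefore $\mathfrak R(\mathcal F_B)\le(M+2B)\zeta+4B\zeta$. The loss $\ell_F$ lies in $[0,4M^2]$ and is $4M$-Lipschitz in $F(x)$, so the loss class has complexity at most $4M(M+6B)\zeta$. Apply the deviation bound to $\mathcal H$, to the singleton $\{\xi^2\}$, and to the loss class. ∎

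### B.3. Completing the Proof

Define the deterministic quantities $\varepsilon$, $q$ and $B$ by

$$
\varepsilon^{2d}=\frac{64d^4A\zeta}M,\qquad q=\Lambda\varepsilon^{d-m},\qquad B=\frac{3Mq}\zeta .
$$

We show that the gap is at most $176M^2q$. This gives (4), because $(64d^4)^{(d-m)/(2d)}\le8d^2$.

The gap never exceeds $4M^2$, so we may assume $q<1$. Then $\varepsilon<1$, and the definition of $\varepsilon$ yields $\zeta\le q$ and $48d^2\zeta\le\varepsilon^{d+1}$. By Lemma B.1, the interior $I=\{\Delta>\varepsilon\}$ is nonempty. Take $\xi$ from (5), work on the event (6), and let $\theta$ be any network as in the theorem.

**Step 1: The weights have small mass.** By Lemma B.1,

$$
P\xi^2=\int_0^1P\big(\Delta<\varepsilon z^{-1/(2d)}\big)\,dz\le q\int_0^1z^{-\frac{d-m}{2d}}dz\le2q .
$$

Hence $P_n\xi^2\le3q$.

**Step 2: The weights cancel the threshold.** Call filter $k$ a *core* filter if $t_k\le\sqrt{1-\varepsilon^2}$. For such a filter, put $\tau=\max\{t_k,0\}$ and $\rho=\sqrt{1-\tau^2}\ge\varepsilon$. By Lemma B.1 and (6),

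$$
P_nh_{u_k,\tau}\ge\frac{\rho^{d+1}}{4d^2}-6\zeta\ge\frac{\rho^{d+1}}{8d^2}.
$$

Pointwise, $h_k\ge h_{u_k,\tau}$. Also $s_k\ge h_{u_k,\tau}/\rho^2$, because a ReLU with threshold $\tau$ is at most $1-\tau\le\rho^2$ on every patch. Thus

$$
P_nh_k\cdot P_ns_k\ \ge\ \frac{\rho^{2d}}{64d^4}. \tag{7}
$$

Wherever the filter fires, some patch has norm at least $\tau$. At such an input $\Delta\le\rho$, so $\xi\ge(\varepsilon/\rho)^d$. Now (3) and (7) give

$$
g^\xi(u_k,t_k)\ \ge\ \Big(\frac\varepsilon\rho\Big)^{2d}\frac{\rho^{2d}}{64d^4}=\frac{A\zeta}M .
$$

On the other hand, Theorem 3.2 with $R=1$ and $\sqrt{2\mathcal L}\le2M$ gives

$$
\sum_k|a_k|\,g^\xi(u_k,t_k)\le A\,P_n\xi^2\le3Aq .
$$

Therefore $\sum_{k\text{ core}}|a_k|\le B$.

**Step 3: On the interior, the network agrees with a member of $\mathcal F_B$.** Every patch of a point of $I$ has norm below $\sqrt{1-\varepsilon^2}$, so filters with a larger threshold vanish on $I$. A core filter with $t_k<-1$ differs from $h_{u_k,-1}$ by a constant. Hence $f_\theta$ agrees on $I$ with

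$$
F=c+\sum_{k\text{ core}}a_k\,h_{u_k,\max\{t_k,-1\}}
$$

for some $c\in\mathbb R$. Evaluating at one point of $I$ gives $|c|\le M+2B$, so $F\in\mathcal F_B$.

**Step 4: Conclusion.** The losses $(f_\theta-y)^2$ and $\ell_F$ agree on $I$ and lie in $[0,4M^2]$. Since $\xi=1$ outside $I$, they differ by at most $4M^2\xi^2$ everywhere. By Step 1 and (6),

$$
\begin{aligned}
\mathrm{GenGap}(f_\theta,\mathcal D)&\le4M^2(P\xi^2+P_n\xi^2)+(12M^2+48MB)\zeta\\
&\le(20+12+144)M^2q=176M^2q .\qquad∎
\end{aligned}
$$

## C. Recovering the Trade-off Form

This appendix is not used above. It borrows from Siegel & Xu (2024) the idea of approximating a filter locally in its parameters. A single scale suffices here.

**Proposition C.1.** *In the setting of Theorem 4.1, let $d\ge3$ and $A'=1/\eta-1/2+4M$. Fix $\varepsilon\in(0,1)$ with $\varepsilon^{d+1}\ge48d^2\zeta$. With probability at least $1-\delta$, every BEoS network bounded by $M$ satisfies*

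$$
\mathrm{GenGap}(f_\theta,\mathcal D)\ \lessapprox_d\ JM^2\varepsilon^{d-m}+M^2\Big(\frac{A'}{M\varepsilon^{2d}}\Big)^{\frac m{m+3}}n^{-1/2}.
$$

Since $\partial_\beta^2\mathcal L=1$, a BEoS network exists only if $\eta\le2$, and then $A'\ge4M$. The exponent $m/(m+3)$ may therefore be increased to $d/(d+3)$. This gives Theorem E.1 of Liang et al. (2026a), whose truncation parameter is our $\varepsilon^2$. Their admissibility condition implies ours, up to its unspecified absolute constant.

*Proof.* Put $I=\{\Delta>\varepsilon\}$ and $B=64d^4A'\varepsilon^{-2d}\ge M$. With probability at least $1-2\delta/3$, the first two bounds of (6) hold with $\xi=\mathbb 1_{I^c}$. The exterior then contributes at most $4M^2(2\Lambda\varepsilon^{d-m}+\zeta)$ to the gap. If $I$ is empty, we are done.

Inequality (7) still holds, so Theorem 3.2 with equal weights gives $\sum_{k\text{ core}}|a_k|\le B$. By Step 3, $f_\theta\mathbb 1_I$ belongs to

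$$
\mathcal G=\{F\mathbb 1_I:\ F\in\mathcal F_B,\ |F|\le M\text{ on }I\}.
$$

Put $\gamma=(M/B)^{2/(m+3)}\le1$. By contraction and the deviation bound, it suffices to prove

$$
\mathfrak R(\mathcal G)\lessapprox_d M\gamma^{-m/2}n^{-1/2}. \tag{8}
$$

Since $\mathfrak R(\mathcal G)\le M$, we may assume $\gamma^{-m}\le n$. In particular, $n\gamma\ge1$.

**Freezing the gates.** Identify each function with its vector of values on the sample points in $I$. Take a $\gamma$-net $\mathcal N$ of $\mathbb S^{m-1}\times[-1,1]$ in the metric $\|u-u'\|+|t-t'|$, with $|\mathcal N|=O_d(\gamma^{-m})$. Let $V$ be the span of the constants and the functions

$$
\frac1J\sum_j(u^\top\pi_jx-t)\,\mathbb 1\{u_0^\top\pi_jx>t_0\},\qquad(u,t)\in\mathbb R^{m+1},\quad(u_0,t_0)\in\mathcal N .
$$

Then $\dim V=O_d(\gamma^{-m})$. Let $\Pi$ be the orthogonal projection onto $V$.

If $(u,t)$ is within $\gamma$ of $(u_0,t_0)$, their gates can differ only where both preactivations have absolute value at most $\gamma$. The displayed function therefore differs from $h_{u,t}$ at $x_i$ by at most $\gamma W_i$, where

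$$
W_i=\frac1J\sum_j\mathbb 1\{|u_0^\top\pi_jx_i-t_0|\le\gamma\}\in[0,1].
$$

Thus $\|h-\Pi h\|\le\gamma\sqrt N$ for all $h\in\mathcal H$, where $N=\max_{\mathcal N}\sum_{i=1}^nW_i$.

For $d\ge3$ the density of $u_0^\top\pi_jx$ is bounded, so $\mathbb EW_i=O_d(\gamma)$. Jensen's inequality, independence, and the bound $e^w\le1+2w$ on $[0,1]$ give

$$
\mathbb EN\le\log\sum_{\mathcal N}\mathbb Ee^{\sum_iW_i}\le\log|\mathcal N|+O_d(n\gamma)\lessapprox_d n\gamma .
$$

**Splitting the Rademacher sum.** Every $F\in\mathcal G$ has Euclidean norm at most $M\sqrt n$, and $V$ contains the constants. Hence

$$
\langle\sigma,F\rangle\le M\sqrt n\,\|\Pi\sigma\|+B\sup_{h\in\mathcal H}|\langle\sigma,h-\Pi h\rangle| .
$$

For the first term, $\mathbb E_\sigma\|\Pi\sigma\|\le\sqrt{\dim V}$. For the second, restrict the parameters to an $n^{-2}$-net of size $O_d(n^{2m})$. This changes the supremum by at most $1/n\le\gamma\sqrt{n\gamma}$.

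Massart's lemma (Mohri et al., 2018, Theorem 3.7) states that $\mathbb E\max_{z\in U}\langle\sigma,z\rangle\le\max_{z\in U}\|z\|\sqrt{2\log|U|}$ for finite $U$. Applied to the vectors $\pm(h-\Pi h)$ and averaged over the sample, it shows that the expected supremum is $\lessapprox_d\gamma\sqrt{n\gamma}$. Altogether,

$$
\sqrt n\,\mathfrak R(\mathcal G)\ \lessapprox_d\ M\gamma^{-m/2}+B\gamma^{3/2}=2M\gamma^{-m/2},
$$

which is (8). ∎
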